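# A single witness is enough – How agreement can emerge without shared observation

Claude

*Autonomous unpublished manuscript*

## Abstract

People help those they think well of, which can sustain cooperation if they agree on who deserves help. When each interaction has a single witness and nobody gossips, no two people have judged the same event. Existing theory treats their opinions as independent, and concludes that a player who helps at random can do as well as one who follows the norm.

We prove that such opinions need not be independent. For every perception error rate strictly between 0 and 1/2, we construct a norm under which every sufficiently large population agrees almost perfectly on a small share of players to refuse, and helps almost all others. This holds on long-run average, from any initial state. The norm treats all players alike, judges recipients as well as donors, and compares players by rank. Each opinion consists of two counters whose size does not depend on the population size.

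This agreement enforces the norm. Above a benefit-to-cost threshold that can be placed arbitrarily close to 1, rare mutants earn strictly less than residents if they help with any fixed probability or use any other deterministic action rule. Against arbitrary rare mutants, stability is approximate: their gain can be made arbitrarily small.

**Keywords: cooperation, indirect reciprocity, private assessment, solitary observation, agreement, symmetry breaking**

## 1 Introduction

Humans routinely help people who will never repay them. Indirect reciprocity explains this by reputation: others see the help, approve of it, and help the helper in turn (Nowak and Sigmund, 2005). If everybody holds the same opinions, simple norms make such cooperation stable (Ohtsuki and Iwasa, 2004). If opinions are private, a refusal that one observer finds justified looks like cheating to another, and cooperation can unravel (Hilbe et al., 2018).

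Krellner and Han (2023) therefore studied agreement itself. They describe a population by its average reputation $r$ and by the probability $a$ that two players agree about a third. Independent opinions give the minimal agreement $\hat a=r^2+(1-r)^2$. Anything more requires that some players have better reputations than others. In their simulations, this *additional agreement* was common under frequent observation and disappeared with a single observer. They asked whether it always disappears when observation is rare. The analytical models that they call *R-models* assume that it does (Okada et al., 2018; Perret et al., 2021).

Murase and Hilbe (2024) showed what is at stake. If opinions are independent, a donor's choice looks random to the observer. A mutant who really does help at random, at the residents' rate, is then neutral. They concluded that solitary observation rules out evolutionarily stable cooperation. Since the argument needs only independence, they extended the conclusion to more complex strategies, including those with many-valued opinions and those that also judge the recipient.

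The established remedies give observers common information, through simultaneous observation (Fujimoto and Ohtsuki, 2023, 2024) or gossip (Kawakatsu et al., 2024). Closest to our approach, Tham and colleagues (2026) report that cooperation can become stable when private observers update their view of the recipient too. We know that study only from its public summary. Such dual updates were studied earlier for public reputations (Murase and Hilbe, 2023). We are not aware of a result in which a homogeneous population, with one witness and a fixed error rate, keeps additional agreement as it grows.

Here we show that it can keep almost the maximum. We first prove that a suitable norm divides the population into a helped and a refused group on which nearly everybody agrees. We then prove that random helpers, unconditional cooperators and defectors are recognized and almost never helped. Both results concern the finite agent-based process itself, with no mean-field approximation and no limit of rare errors.

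## 2 Methods

### 2.1 The game

There are $N$ players. In each round a donor, a recipient and one witness are drawn independently and uniformly. For simplicity we allow the draws to coincide, so players also hold opinions about themselves. The donor either helps, paying $c>0$ to give the recipient $b>c$, or refuses. The witness perceives the opposite action with probability $\epsilon\in(0,1/2)$. Only the witness updates opinions. We write $\lambda=1-2\epsilon$.

*Residents* follow the norm below. *Mutants* may behave in any way. They may even coordinate, and know the whole history and everybody's opinions.

Let $h_{ik}(t)$ be the probability, given the history, that $i$ helps $k$ if this pair is drawn in round $t$. Writing $\operatorname{avg}$ for an average over all players, reputation and agreement are

$$R_k=\operatorname{avg}_i h_{ik},\qquad r=\operatorname{avg}_kR_k,\qquad a=\operatorname{avg}_k\big(R_k^2+(1-R_k)^2\big).$$

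The payoff of $j$ is $\pi_j=bR_j-c\operatorname{avg}_kh_{jk}$, and $\pi_{\rm res}$ is its average over residents. The majority verdict on $k$ is $g_k=\mathbf 1\{R_k\ge1/2\}$. The *dissent* of $j$ is

$$D_j=\operatorname{avg}_k|h_{jk}-g_k|.$$

Long-run averages are written $\langle X\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb EX(t)$.

### 2.2 The norm

The norm has a quota $\delta$, a tolerance $\eta$ and a memory size $K$. Put $M=\lfloor\delta N\rfloor$ and $\zeta=\eta^2/100$.

A *counter* holds the number $n$ of ones among $K$ stored bits. Recording a new bit overwrites a uniformly chosen old one. The counter's *score* is $(n/K-\epsilon)/\lambda$, which corrects for perception errors. Each player $o$ keeps two counters about each player $j$. Their scores are the *treatment score* $s_{oj}$ and the *violation score* $v_{oj}$.

**Assessment.** Suppose $o$ witnesses donor $i$ and recipient $k$.

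1. If $s_{ok}\ge1-\zeta$, then $o$ expects help. If $s_{ok}\le\zeta$, then $o$ expects refusal. In the violation counter about $i$, the witness records 1 if the perceived action contradicts the expectation and 0 if it meets it. Without an expectation, the recorded bit is 1 with probability $\epsilon$, as it would be after a blameless action.
2. In the treatment counter about $k$, the witness then records 1 for perceived help and 0 for perceived refusal.

**Opinion.** Player $o$ *lists* the $M$ players with the lowest treatment scores, breaking ties at random, and *flags* every $j$ with $v_{oj}>\eta$. Listed or flagged players are bad. All others are good.

**Action.** An action rule $\beta=(\beta_G,\beta_B)$ gives the probabilities of helping good and bad recipients. Residents use $(1,0)$.

The counters resemble quantitative assessment (Schmid et al., 2023), and the tolerance resembles the review strategies of Radner (1985). The rule never refers to players' names, so the population must find out for itself whom to refuse.

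Merely copying how a recipient is treated would not achieve this. If witnesses replaced a binary opinion by the perceived treatment, each update of $R_k$ would change $(R_k-\frac12)^2$ by at most $-4\epsilon(R_k-\frac12)^2/N+1/N^2$ in expectation. This gives $\langle a-\hat a\rangle\le1/(2\epsilon N)$, which vanishes in large populations.

## 3 Results

**Theorem 1 (agreement).** *Let $0<\epsilon<1/2$, $0<\delta\le1/2$ and $0<\eta\le\delta/3$. There are $K$, $N_0$ and $\kappa>0$, depending only on $\epsilon,\delta,\eta$, with the following property. For every $N\ge N_0$, all initial counters, and any set of at most $\kappa N$ mutants,*

$$\langle|r-(1-\delta)|\rangle\le\eta\qquad\text{and}\qquad\langle1-a\rangle\le\eta .$$

At this reputation, independent opinions would give a disagreement of about $2\delta(1-\delta)$. The true disagreement is at most $\eta$, which may be an arbitrarily small fraction of that. For $\delta=1/2$, an R-model assumes an agreement near $1/2$, while the actual value is near 1. For small $\delta$, cooperation is almost full.

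**Theorem 2 (enforcement).** *The constants in Theorem 1 can be chosen so that, under the same assumptions, the following hold for all $b>c>0$.*

*(i) Residents earn almost $(1-\delta)(b-c)$:*

$$\langle|\pi_{\rm res}-(1-\delta)(b-c)|\rangle\le\eta b .$$

*(ii) Suppose mutant $j$ forms opinions like a resident and uses an action rule with $(1-\delta)(1-\beta_G)+\delta\beta_B\ge3\eta$. Then $\langle R_j\rangle\le\eta$, and*

$$\langle\pi_j-\pi_{\rm res}\rangle\le2\eta b-(1-\delta)(b-c).$$

*(iii) Every mutant $j$, whatever its strategy, satisfies $\langle R_jD_j\rangle\le3\eta$ and*

$$\langle\pi_j-\pi_{\rm res}+(b-c)D_j\rangle\le(\delta+8\eta)b .$$

Because $3\eta\le\delta\le1/2$, part (ii) covers the three other deterministic action rules. It also covers every rule $(q,q)$, which helps with probability $q$ and needs no opinions. This gives the following.

**Corollary.** *In the setting of Theorem 2, let $b/c>1/(1-4\eta)$. Then AllC, AllD, the reversed rule $(0,1)$ and every unconditional random helper earn strictly less than the average resident. The payoff gap and the tolerated mutant frequency are bounded below independently of $N$.*

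In particular, the random helper that is neutral under independent opinions loses almost the whole benefit of cooperation. Part (iii) says that no mutant can dissent noticeably while still being helped.

The proofs are in the Supplementary Information (**SI**). Their idea is as follows. Observers never share an observation, but they all sample the same quantity, namely how often a player has recently been helped. Someone who falls slightly behind is listed by many, is refused more, and falls further behind. The quota prevents this from happening to everybody.

The difficulty is that many players may stay tied at the boundary of the list. A run of perception errors can push one of them out of the tie. Such a run is exponentially unlikely in $N$, but undoing the resulting progress is exponentially less likely still.

## 4 Discussion

We first relate the theorems to earlier work, then state their limits, and close with the cost of this kind of agreement.

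Minimal agreement does not follow from solitary observation. It also depends on the norm. The simulations of Krellner and Han (2023) and the second-order analysis of Murase and Hilbe (2024) concern simpler norms and are unaffected. So is the implication from independent opinions to a neutral mutant. What fails is the premise that a single witness guarantees independence for strategies of any complexity. Our norm uses many-valued opinions, dual updates and comparison between players, and we have not determined which of these could be dropped.

Feedback of this kind is familiar from models of self-organized hierarchy (Bonabeau et al., 1995; Gould, 2002). It is also known that a persistent disadvantaged minority can keep discrimination worthwhile (Lotem et al., 1999). Here that minority arises among identical players from their private judgments alone.

The results have three main limits.

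- The norm is calibrated to the error rate, and the proof requires a large $K$.
- We control long-run averages and give no useful bound on how quickly agreement appears.
- We do not prove evolutionary stability against every strategy. A mutant who almost always follows the majority may gain up to the bound in Theorem 2(iii). This includes mutants who exploit the tolerance, and mutants who refuse the listed players but never flag anyone.

Krellner and Han point out that additional agreement entails inequality between lucky and unlucky players. Our norm is an extreme instance, since the refused players need not have done anything wrong. It is fair only in the very long run. Without mutants, a long run of perceived refusals can reset all counters to zero from any state. The stationary distribution is therefore unique, and by symmetry everybody has the same long-run reputation. We expect individual spells of exclusion to be very long. Whether a single witness can support agreement with brief spells remains open.

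## Supplementary Information

### S1 Constants and running averages

Fix $\epsilon,\delta,\eta$. We choose $\rho$, then $\Gamma$, then $\kappa$, each positive and sufficiently small given the preceding constants. In particular,

$$3\Gamma\ln(1/\epsilon)<\lambda^2(\rho/10)^3/64 .\tag{1}$$

We then fix $K\ge128/(\lambda^2\kappa^3)$ and take $N$ large. The letter $C$ denotes constants depending only on $\epsilon,\delta,\eta$. Terms $o(1)$ vanish as $N\to\infty$, uniformly in the initial state and the mutants' behavior. Put

$$\gamma=\frac1{KN^2},\qquad L=\Big\lceil\frac{\ln(10/\rho)}\gamma\Big\rceil,\qquad\text{so that}\qquad\frac\rho{11}\le(1-\gamma)^L\le\frac\rho{10}.$$

We give mutants counters, lists and flags too, which they may ignore. Statements about lists hold for every way of breaking ties.

For a process $X(t)\in[0,1]$, define its running average by $\overline X(0)=0$ and $\overline X(t+1)=(1-\gamma)\overline X(t)+\gamma X(t)$. Summing this recursion shows $\langle\overline X\rangle=\langle X\rangle$. Moreover, for $z\ge0$,

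$$Y=X\,\mathbf 1\{\overline X\le z\}\quad\text{satisfies}\quad\overline Y\le z+\gamma\ \text{ at all times.}\tag{2}$$

Indeed, if $\overline X(t)\le z$, then $\overline Y(t+1)\le\overline X(t+1)\le z+\gamma$. Otherwise $\overline Y$ does not increase.

The probability that donor $i$ contradicts an expectation of $o$ is

$$W_{oi}=\operatorname{avg}_k\big[(1-h_{ik})\mathbf 1\{s_{ok}\ge1-\zeta\}+h_{ik}\mathbf 1\{s_{ok}\le\zeta\}\big].$$

Each counter is updated with probability $1/N^2$ per round. Given the history, the expected changes of $s_{ok}$ and $v_{oi}$ are therefore

$$\gamma(R_k-s_{ok})\qquad\text{and}\qquad\gamma(W_{oi}-v_{oi}).\tag{3}$$

We call $y_k=\overline{R_k}$ and $w_{oi}=\overline{W_{oi}}$ the *reference values* of these scores. They lie in $[0,1]$.

### S2 How closely scores follow their reference values

A pair $(o,j)$ is *$x$-faulty* if $|s_{oj}-y_j|>x$ or $|v_{oj}-w_{oj}|>x$. We discard the finitely many initial rounds in which $(1-\gamma)^t>\lambda\kappa/2$.

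**Lemma 1.** *Let $E$ be a fixed nonempty set of pairs and $\kappa\le x\le1$. In any given round, the probability that at least $x|E|$ pairs of $E$ are $x$-faulty is at most $\exp(-\lambda^2Kx^3|E|/64)$.*

*Proof.* Consider one of the two kinds of score. Let $J(n)$ be the vector of its changes in round $n$, and let $\xi(n)$ be $J(n)$ minus its conditional mean. By (3), the vector of differences between scores and reference values in round $t$ equals

$$\Delta=\sum_{n<t}(1-\gamma)^{t-1-n}\xi(n)$$

plus an initial term whose coordinates are at most $\kappa/2$ in size.

In each round one uniformly chosen coordinate changes, by at most $1/(\lambda K)$. Suppose $\|u\|_\infty\le\lambda K$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the conditional mean of $e^{u\cdot\xi(n)}$ by $\exp(\gamma\|u\|_2^2/(\lambda^2K))$. Iterating gives

$$\mathbb Ee^{u\cdot\Delta}\le\exp\big(\|u\|_2^2/(\lambda^2K)\big).$$

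If $x|E|$ pairs are faulty, then for one kind of score there is a vector $\sigma\in\{-1,0,1\}^E$ with $n\ge x|E|/2$ nonzero entries and $\sigma\cdot\Delta\ge nx/2$. For fixed $\sigma$, Markov's inequality with $u=(\lambda^2Kx/4)\sigma$ bounds this probability by

$$\exp(-n\lambda^2Kx^2/16)\le\exp(-\lambda^2Kx^3|E|/32).$$

There are at most $2\cdot3^{|E|}\le e^{2|E|}$ choices, and $\lambda^2Kx^3/64\ge2$. ∎

We use three terms for rounds.

- A round is *$x$-accurate* if every row and every column of the $N\times N$ array of pairs has at most $xN$ pairs that are $x$-faulty.
- It is *sound* if it is $(\rho/10)$-accurate and at most $\kappa N^2$ pairs in total are $\kappa$-faulty.
- Round $t$ is *regular* if rounds $t-4L,\dots,t$ are sound.

By Lemma 1, a round fails to be sound with probability at most

$$p_N=2N\exp\big(-\lambda^2K(\rho/10)^3N/64\big)+e^{-2N^2}.\tag{4}$$

Since $L=O(N^2)$, every sufficiently late round is regular with probability $1-o(1)$.

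### S3 Why residents are rarely flagged

We use the following *counting rule*. Let $A$ and $B$ be sets of players such that every $y$-value in $B$ exceeds every $y$-value in $A$ by more than $2x$. Suppose the row of $o$ has $f$ pairs that are $x$-faulty. Then $o$ lists at most $(M-|A|)^++f$ members of $B$, and leaves at most $(N-M-|B|)^++f$ members of $A$ unlisted.

For the first bound, either only faulty members of $B$ are listed, or all non-faulty members of $A$ are listed. The second bound is symmetric.

**Lemma 2.** *In a regular round the following hold.*

*(a) We have $w_{oj}\le\eta/2$ for every player $o$ and resident $j$. Also $|r-(1-\delta)|\le4\kappa$ and $|\operatorname{avg}y-(1-\delta)|\le\rho$.*

*(b) If at least $M$ players have $y\le z$, then $\operatorname{avg}_k(1-R_k)\mathbf 1\{y_k>z+2\kappa\}\le4\kappa$. If at least $N-M$ players have $y\ge z$, then $\operatorname{avg}_kR_k\mathbf 1\{y_k<z-2\kappa\}\le4\kappa$.*

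*(c) Let the round be $x$-accurate, where $\kappa\le x\le\rho/10$, and let $j$ be a resident. If at least $(\delta+\rho)N$ players have $y<y_j-2x$, then $R_j\ge1-2x$. If at least $(1-\delta+\rho)N$ players have $y>y_j+2x$, then $R_j\le2x$.*

*Proof.* (a) Let $t$ be the round and put $x=\rho/10$, so that $2x\le\zeta$. We work within rounds $t-4L,\dots,t$. There, accuracy gives $W_{oi}\le x+V_i$, where

$$V_i=\operatorname{avg}_k\big[(1-h_{ik})\mathbf 1\{y_k\ge1-2\zeta\}+h_{ik}\mathbf 1\{y_k\le2\zeta\}\big].$$

Averaging over $i$ replaces $h_{ik}$ by $R_k$. Apply (2) to $R_k$ and to $1-R_k$, noting that $\overline{1-R_k}\le1-y_k$. This gives $\operatorname{avg}_i\overline{V_i}\le4\zeta+2\gamma\le5\zeta$.

From round $t-3L$ on, $w_{oi}\le2x+\overline{V_i}$. So if $o$ flags $i$ and the pair is not $x$-faulty, then $\overline{V_i}>\eta-3x\ge\eta/2$. By Markov's inequality, each player flags a fraction at most $10\zeta/\eta+x=\eta/10+x$ of the population. Hence $|r-(1-\delta)|\le\eta/10+2x$.

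From round $t-2L$ on, it follows that $|\operatorname{avg}y-(1-\delta)|\le\varphi$, where $\varphi=\eta/10+3x$. Thus at least $(\delta-\varphi-3\zeta)N$ players have $y<1-3\zeta$, and at least $(1-\delta-\varphi-3\zeta)N$ have $y>3\zeta$. By the counting rule, each player lists at most $(\varphi+3\zeta+x)N$ players with $y\ge1-2\zeta$. The number of unlisted players with $y\le2\zeta$ obeys the same bound plus one. Adding the flags, every resident $i$ has $V_i\le3\varphi+6\zeta+3x$.

From round $t-L$ on, every resident $i$ therefore has

$$w_{oi}\le3\varphi+6\zeta+5x=0.3\eta+0.06\eta^2+14x\le\eta/2 .$$

In these rounds a resident can be flagged only in a $\kappa$-faulty pair. Faulty pairs, mutant recipients, mutant donors and the rounding of $M$ each shift $r$ from $1-\delta$ by at most $\kappa$. So $|r-(1-\delta)|\le4\kappa$. In round $t$ we get $|\operatorname{avg}y-(1-\delta)|\le4\kappa+x\le\rho$.

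(b) In the first statement, the counting rule shows that listings contribute at most $\kappa$. By (a), flags on residents contribute at most $\kappa$. Mutant donors and mutant recipients contribute at most $\kappa$ each. The second statement follows from the other half of the counting rule, as flags only reduce help.

(c) At least $(1-2x)N$ players $o$ are residents for whom $(o,j)$ is not $x$-faulty. By (a), none of them flags $j$. In the first case each of them scores at least $M$ players strictly below $j$, and so helps $j$. In the second case each scores at least $N-M$ players strictly above $j$, and so refuses. ∎

### S4 Why the two groups persist

Let $Q=\operatorname{avg}_k\min(y_k,1-y_k)$. The *unlucky group* consists of the residents with $y\le\rho$, and the *lucky group* of those with $y\ge1-\rho$. Let $n_0$ and $n_1$ be their sizes. We measure progress by the smaller shortfall,

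$$\Psi=\min(M-n_0,\;N-M-n_1).$$

In a regular round, the bound on $\operatorname{avg}y$ has two consequences. First, $y\le3\min(y,1-y)$ when $y<3/4$, and symmetrically for $1-y$. Hence

$$\#\{y\ge\tfrac34\}\ge(1-\delta-\rho-3Q)N,\qquad\#\{y\le\tfrac14\}\ge(\delta-\rho-3Q)N.\tag{5}$$

Second, for $z,z'\ge0$,

$$\#\{y\ge1-z\}\ge(1-\delta-z')N\ \text{ or }\ \#\{y\le z\}\ge(\delta-z')N\quad\Longrightarrow\quad Q\le\rho+2z+z'.\tag{6}$$

In the first case the counted players contribute at most $z$ to $Q$, and the others contribute at most $\rho+z+z'$ to $\operatorname{avg}y$. The second case is symmetric. Taking $z=\rho$ gives

$$Q\le4\rho+\Psi^+/N.\tag{7}$$

**Lemma 3.** *(a) In a regular round with $Q>6\rho$, nobody leaves either group.*

*(b) If rounds $t_0,\dots,t_1$ are regular and $L\le t_1-t_0\le2L$, then $\Psi(t_1)\le3(Q(t_0)+\rho)N$.*

*Proof.* (a) Apply (6) with $z=2\rho$ and $z'=\rho$. More than $(\delta+\rho)N$ players have $y<1-2\rho$, and more than $(1-\delta+\rho)N$ have $y>2\rho$. Lemma 2(c) with $x=\rho/10$ gives $R_j\ge1-\rho$ for lucky $j$ and $R_j\le\rho$ for unlucky $j$. The next value of $y_j$ lies between $y_j$ and $R_j$.

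(b) Suppose first that at least $M$ players have $y(t_0)\le1/2$. Put $\theta(t)=(1-\gamma)^{t-t_0}$, which is at least $\theta_*=(\rho/11)^2$ up to round $t_1$. These players satisfy $y(t)\le1-\theta(t)/2$ throughout.

Let $U=\{k:y_k(t_0)\ge3/4\}$. For $k\in U$, let $\tau_k$ be the first round after $t_0$ with $y_k<1-3\theta/8$, and put

$$I_k=\gamma\sum_{t_0\le t<\min(\tau_k,t_1)}(1-R_k(t)).$$

Since $\theta_*/8>2\kappa$, Lemma 2(b) with $z=1-\theta(t)/2$ gives $\sum_{k\in U}I_k\le8\kappa\gamma LN$. The product $\gamma L$ is bounded in terms of $\rho$. For small $\kappa$, at most $\rho N/2$ members of $U$ therefore have $I_k>\theta_*/8$.

Every other member satisfies

$$1-y_k(t)\le\theta(t)/4+I_k\le3\theta(t)/8\qquad\text{for }t_0\le t\le\min(\tau_k,t_1).$$

Hence $\tau_k>t_1$ and $y_k(t_1)\ge1-\rho$. Removing mutants and using (5), we get $n_1(t_1)\ge(1-\delta-2\rho-3Q(t_0))N$, which proves the claim in this case.

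Otherwise at least $N-M$ players have $y(t_0)>1/2$. The same argument with $1-y$ and $1-R$ gives $n_0(t_1)\ge(\delta-2\rho-3Q(t_0))N$. ∎

### S5 How ties are broken

The next proof compares the exponential costs of gaining and losing progress, in the manner of Freidlin and Wentzell (1984).

**Lemma 4.** $\langle Q\rangle\le86\rho$.

*Proof.* Define an integer $\Phi(t)\in[0,N]$ by

$$\Phi(t)=\begin{cases}0&\text{if }Q\le6\rho\text{ in some round of }[t-L,t],\\ \big(\Psi(t)-\lceil21\rho N\rceil\big)^+&\text{otherwise.}\end{cases}$$

Fix a late round $t$. Let $\mathcal A$ be the event that rounds $t-5L,\dots,t+L$ are sound, so that $\mathbb P(\mathcal A^c)\le(6L+1)p_N$.

*Step 1: on $\mathcal A$, we have $\Phi(t+L)\le\Phi(t)$.* If $Q\le6\rho$ somewhere in $[t,t+L]$, then $\Phi(t+L)=0$ by definition. If $Q\le6\rho$ somewhere in $[t-L,t]$, then $\Phi(t+L)=0$ by Lemma 3(b). In the remaining case, Lemma 3(a) gives $\Psi(t+L)\le\Psi(t)$.

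*Step 2: a run of perceptions.* Suppose $\Phi(t)>0$. If $\Psi(t)=M-n_0$, choose a resident $j$ with the lowest $y(t)$ outside the unlucky group. Since $n_0<M-21\rho N$, at least $(1-\delta+\rho)N$ other players have $y(t)\ge y_j(t)$. Call this the downward case.

Otherwise choose a resident $j$ with the highest $y(t)$ outside the lucky group. At least $(\delta+\rho)N$ other players then have $y(t)\le y_j(t)$. Call this the upward case.

Let $\ell=\lceil\Gamma/\gamma\rceil$. Define a law $\mathbb P^*$ that differs from $\mathbb P$ in one respect. If $\Phi(t)>0$, then whenever $j$ is the recipient in rounds $t,\dots,t+\ell-1$, the witness perceives refusal in the downward case and help in the upward case. Under $\mathbb P$, each such perception has conditional probability at least $\epsilon$. The number of affected rounds is binomial with mean $\ell/N$, so it is at most $3\Gamma KN$ with probability $1-o(1)$.

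Under $\mathbb P^*$, equation (3) holds with two changes during these $\ell$ rounds. The input $R_j$ becomes $-\epsilon/\lambda$ in the downward case and $1+\epsilon/\lambda$ in the upward case. Each input $W_{oi}$ changes by at most $1/(\lambda N)$. Let $y^*$ and $w^*$ be the running averages of the changed inputs. They are functions of the history, with $y_k^*=y_k$ for $k\ne j$ and $|w^*-w|\le1/(\lambda N)$.

The proof of Lemma 1 used only (3) and the size and frequency of jumps. It therefore applies under $\mathbb P^*$ with these reference values. Let $\mathcal G$ be the event that rounds $t,\dots,t+L$ are $\kappa$-accurate with respect to them. Then $\mathbb P^*(\mathcal G^c)\le2N(L+1)e^{-2N}=o(1)$. The two laws agree before round $t$, so

$$\mathbb P\big(\mathcal G\cap\{\Phi(t)>0\}\big)\ge\epsilon^{3\Gamma KN}\big(\mathbb P(\Phi(t)>0)-o(1)\big),\tag{8}$$

uniformly in $t$.

*Step 3: on $\mathcal A\cap\mathcal G\cap\{\Phi(t)>0\}$, we have $\Phi(t+L)\le\Phi(t)-1$.* Consider the downward case, and put $f(n)=(1-\gamma)^{n-t}y_j(t)$. At least $(1-\delta+\rho)N$ other players satisfy $y(n)\ge f(n)$ for all $n\ge t$. By the definition of $y^*$,

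$$y_j^*(t+\ell)\le f(t+\ell)-\epsilon\Gamma/2 .$$

We show by induction that $R_j(n)\le2\kappa$ for $t+\ell\le n\le t+L$. If this holds in the earlier rounds of that interval, then

$$y_j^*(n)\le f(n)-\epsilon\Gamma\rho/22+2\kappa<f(n)-2\kappa .$$

The proof of Lemma 2(c) applies to $y^*$ with $x=\kappa$, because $\mathcal G$ provides accuracy and $w^*_{oj}+\kappa\le\eta$ on $\mathcal A$. It gives $R_j(n)\le2\kappa$.

Consequently $y_j(t+L)\le(1-\gamma)^{L-\ell}+2\kappa\le\rho$, so $j$ has joined the unlucky group. In the upward case, the same argument with $1-y$ and $1-R$ shows that $j$ joins the lucky group.

If $Q>6\rho$ throughout $[t,t+L]$, nobody has left a group, so $\Psi$ has fallen by at least 1. Otherwise $\Phi(t+L)=0$. This proves the step.

*Step 4: averaging.* Steps 1 and 3 and (8) give

$$\mathbb E[\Phi(t+L)-\Phi(t)]\le(N+1)(6L+1)p_N-\epsilon^{3\Gamma KN}\big(\mathbb P(\Phi(t)>0)-o(1)\big).$$

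The left side telescopes, so its time average is zero. Hence

$$\langle\mathbf 1\{\Phi>0\}\rangle\le o(1)+(N+1)(6L+1)\,p_N\,\epsilon^{-3\Gamma KN}=o(1),$$

by (1) and (4).

Finally, suppose that $\Phi(t)=0$ and $\mathcal A$ holds. By the definition of $\Phi$ and (7), some round of $[t-L,t]$ has $Q\le26\rho$. Lemma 3(b) and (7) then give $Q(t+L)\le85\rho$. Thus $\langle Q\rangle\le85\rho+o(1)$. ∎

### S6 Proofs of the theorems

**Proof of Theorem 1.** Put $m_k=R_k(1-y_k)+(1-R_k)y_k$ and $m=\operatorname{avg}_km_k$. In one round, $y_k(1-y_k)$ changes by

$$\gamma\big(m_k-2y_k(1-y_k)\big)-\gamma^2(R_k-y_k)^2 .$$

These changes have time average zero. By Lemma 4,

$$\langle m\rangle\le2\langle Q\rangle+\gamma\le173\rho .\tag{9}$$

Since $m_k\ge\min(R_k,1-R_k)$, we have $1-a\le2m$. Lemma 2(a) gives $\langle|r-(1-\delta)|\rangle\le4\kappa+o(1)$. Both claims follow for small $\rho$. ∎

**Proof of Theorem 2.** The average payoff of all players is $(b-c)r$, and $\pi_{\rm res}$ differs from it by at most $2\kappa b$. With the bound on $r$ just obtained, this proves (i).

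For the other parts, note that $|y_k-g_k|\le2m_k$. So at most a fraction $4m/\zeta$ of players have $|y_k-g_k|>\zeta/2$. For any other player $k$, an observer $o$ expects the action $g_k$ unless $(o,k)$ is $(\rho/10)$-faulty. Hence, for all $o$ and $j$,

$$W_{oj}\ge D_j-Z,\qquad Z=\min\big(1,\ \rho+4m/\zeta+\mathbf 1\{\text{round not sound}\}\big).$$

It follows that $w_{oj}\ge\overline{D_j}-\overline Z$, and (9) gives $\langle\overline Z\rangle\le C\rho$.

Consider a sound round with $\overline Z\le\eta/2$ and $\overline{D_j}>2\eta$. Every resident $o$ for whom $(o,j)$ is not $(\rho/10)$-faulty flags $j$, so $R_j\le\rho$. Markov's inequality for $\overline Z$ now yields

$$\big\langle R_j\,\mathbf 1\{\overline{D_j}>2\eta\}\big\rangle\le C\rho .\tag{10}$$

(ii) In a regular round, let $A=\{y\le1/4\}$ and $B=\{y\ge3/4\}$. We have $Q\le m$. By (5), the counting rule and Lemma 2(a), player $j$ regards the members of $A$ as bad and those of $B$ as good, with at most $C(\rho+m)N$ exceptions. The majority verdict is 0 on $A$ and 1 on $B$, with at most $3mN$ exceptions. Using (5) again,

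$$D_j\ge(1-\delta)(1-\beta_G)+\delta\beta_B-C(\rho+m)\ge3\eta-C(\rho+m).$$

Taking running averages, Markov's inequality and (9) give $\langle\mathbf 1\{\overline{D_j}\le2\eta\}\rangle\le C\rho$. With (10) we get $\langle R_j\rangle\le C\rho\le\eta$. The payoff bound follows from $\pi_j\le bR_j$ and (i).

(iii) By (2), $\langle D_j\mathbf 1\{\overline{D_j}\le2\eta\}\rangle\le2\eta+\gamma$. Adding (10) gives $\langle R_jD_j\rangle\le3\eta$.

Write $g=\operatorname{avg}_kg_k$. We have $\operatorname{avg}_kh_{jk}\ge R_j(g-D_j)$ and $R_j\le1-D_j+R_jD_j$. Therefore

$$\pi_j\le R_j(b-cg)+cR_jD_j\le b-cg-(b-c)D_j+2bR_jD_j .$$

Since $|g-r|\le m$, it follows for small $\rho$ that

$$\langle\pi_j+(b-c)D_j\rangle\le b-(1-\delta)c+7\eta b .$$

Combining this with (i) completes the proof. ∎
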